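\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Var}{{\rm Var}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{res}{Lemma}

\renewenvironment{proof}[1][Proof]{\noindent{\bf #1:} }{\hfill $\square$ \medskip}

\begin{document}
\begin{center}
{\Large \sc Sharp Variance Asymptotics for the\\[.05in]
Delaunay Tessellation Field Estimator}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
Van Lieshout showed that, for a stationary Poisson process of intensity
$\lambda$ in $\R^d$, the Delaunay tessellation field estimator has variance
$c_d\lambda^2$, and evaluated $c_1$. We prove that
$c_d\sim(24\pi d)^{-1/2}\,(4/(3\sqrt3))^d$ and that the estimator is
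asymptotically normal as $d\to\infty$. The ratio of its variance to that of the
Voronoi estimator tends to $4/(9\pi)$. In each fixed dimension, $c_d$ is finite
and also gives the limiting variance for inhomogeneous Poisson processes.\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
central limit theorem, chaos expansion, contiguous Voronoi cell, Delaunay
tessellation field estimator, high dimensions, intensity function, Poisson point
process, Voronoi estimator.

\noindent
{\em 2020 Mathematics Subject Classification:}
60G55, 60D05, 62M30.
}
\end{verse}

\section{Preliminaries and notation}

Throughout, $d\geq2$ and $m=d+1$. We write $|\cdot|$ for volume in $\R^d$,
$b(x,r)$ for the open ball, $\omega_d=|b(0,1)|$ and $\nu=|\cdot|/\omega_d$, so
that $\nu(b(x,r))=r^d$. Under the uniform distribution $\sigma$ on the unit
sphere, each coordinate has density
\[
\beta_d\,(1-t^2)^{(d-3)/2},\quad |t|<1,\qquad
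\beta_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\sim\sqrt{\frac d{2\pi}}.
\]
The letter $K$ denotes absolute constants whose value may change.

All point patterns $\varphi$ are locally finite and in general position: no $d+1$
points lie on a hyperplane and no $d+2$ on a sphere. This holds almost surely for
every random pattern below. The {\em Voronoi cell\/} $C(x\mid\varphi)$ is the set
of locations for which $x$ is a nearest point of $\varphi$. A {\em Delaunay
cell\/} is a $d$-simplex with vertices in $\varphi$ whose open circumball misses
$\varphi$. Distinct Delaunay cells have disjoint interiors. Those with vertex $x$
together form the {\em contiguous Voronoi cell\/} $W(x\mid\varphi)$.

Besides the multivariate Mecke formula \cite[Cor.~3.2.3]{SW}, we use four known
results. The first is the spherical Blaschke--Petkantschin formula
\cite[Thm.~7.3.1]{SW}. If $x_i=\zeta+ru_i$ with unit vectors $u_0,\dots,u_d$,
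whose convex hull has volume $\Delta(u)$, then
\begin{equation}
\label{e:BP}
dx_0\cdots dx_d\;\propto\;r^{d^2-1}\,\Delta(u)\,d\zeta\,dr\,\sigma^m(du).
\end{equation}

Next, let $\Psi$ be a Poisson process with intensity measure $\mu$, let $J$ be a
bounded functional of $\Psi$, and put $\nabla_zJ=J(\Psi\cup\{z\})-J(\Psi)$. Write
$I(f)=\sum_{z\in\Psi}f(z)-\int f\,d\mu$. By \cite{LP}, $J$ is an orthogonal sum
of terms of order $n=0,1,\dots$ with second moments
$\|\EE\nabla^nJ\|^2_{L^2(\mu^n)}/n!$. The first two terms are $\EE J$ and $I(f)$,
where $f(z)=\EE\nabla_zJ$. Applying this to both $J$ and $\nabla_y\nabla_zJ$ and
using $n!\geq2(n-2)!$ gives
\begin{equation}
\label{e:chaos}
\EE\left(J-\EE J-I(f)\right)^2\leq
\frac12\iint\EE(\nabla_y\nabla_zJ)^2\,\mu(dy)\,\mu(dz).
\end{equation}

Thirdly, if $|\nabla_zJ|\leq a_1$ almost everywhere and
$\int(\nabla_zJ)^2\mu(dz)\leq a_2$ almost surely, then Wu's inequality \cite{Wu}
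states that, for $t>0$,
\begin{equation}
\label{e:Wu}
\PP(J<\EE J-t)\leq\exp\left[-\frac t{2a_1}\log\left(1+\frac{a_1t}{a_2}\right)\right].
\end{equation}

Finally, the sharp Young inequality \cite{Beck,BL} gives, for $\psi\geq0$,
\begin{equation}
\label{e:Young}
\iint\psi(y)\psi(z)\psi(y-z)\,\nu(dy)\,\nu(dz)\leq
\left(\frac{\sqrt3}2\right)^d\left(\int\psi^{3/2}d\nu\right)^2.
\end{equation}

\section{Delaunay tessellation field estimator}

The Delaunay tessellation field estimator (DTFE) is due to Schaap and Van de
Weygaert \cite{SvdW}. Its moments were studied by Van Lieshout \cite{L09}; see
also \cite{L12}. For a stationary Poisson process of intensity $\lambda$ on
$\R^d$, Theorems~5 and~6 of \cite{L09} show that the estimator is unbiased with
variance $c_d\lambda^2$. There $c_d$ is expressed as an expectation involving the
reciprocal volumes of neighbouring contiguous Voronoi cells. The same paper finds
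$c_1=2(2-\pi^2/6)$ and, by simulation, $c_2\approx0.4$. We know of no earlier
result on how $c_d$ depends on $d$. Our purpose is to determine this dependence,
which is done in Theorem~\ref{t:main}.

The closest work in high dimensions concerns other quantities. Alishahi and
Sharifitabar \cite{AS} proved that the variance of the volume of the typical
Voronoi cell is of order $d^{-1/2}(4/(3\sqrt3))^d$. Gusakova and Th\"ale
\cite{GT} obtained limit theorems for the volume of a single Delaunay cell.
Irlbeck, Kabluchko and M\"uller \cite{IKM} showed that the vertices of the
typical Voronoi cell lie close to a sphere. For inhomogeneous processes, the bias
of the Voronoi estimator is studied in \cite{BS,Mor}, and limits of Voronoi cell
measures that do not depend on the underlying density are given in \cite{Dev}.

\begin{defn}
Let $x_0$ be interior to a Delaunay cell of $\Phi$ with vertices
$X_0,\dots,X_d$. The DTFE at $x_0$ is
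\[
\widehat{\lambda(x_0)}=\sum_{i=0}^dw_i\,\frac m{|W(X_i\mid\Phi)|}.
\]
In the {\em averaged\/} version of \cite{L09}, $w_i=1/m$. In the {\em linear\/}
version of \cite{SvdW}, the $w_i$ are the barycentric coordinates of $x_0$.
\end{defn}

As in Theorems~5 and~6 of \cite{L09}, the process is observed on all of $\R^d$.
Unless stated otherwise, $\Phi$ is a Poisson process with intensity measure
$\nu$. Let $Z$ be its Delaunay cell containing the origin, and let
$X=(X_0,\dots,X_d)$ be the vertices of $Z$ in uniformly random order. Denote the
circumball by $B=b(\zeta,R)$, write $X_i=\zeta+RU_i$, and set
\[
S_i=\nu(W(X_i\mid\Phi)),\qquad L=\sum_{i=0}^dw_i\,\frac m{S_i}.
\]
By scaling, $\widehat{\lambda(0)}/\lambda$ is distributed as $L$ for every
constant intensity $\lambda$. Thus $\Var L=c_d$ for the averaged version. For the
linear version we write $\Var L=c_d^{\rm lin}$.

The facts in the next lemma are essentially known. For the law of $(R,U)$ see
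\cite[Sect.~10.4]{SW} and \cite[Thm.~2.3]{GT}; part (c) is the argument behind
\cite[Thm.~5]{L09}.

\begin{res}
\label{l:zero}
{\rm(a)} The radius $R$, the vector $U=(U_0,\dots,U_d)$ and the barycentric
coordinates of the origin in $Z$ are independent. The coordinates are uniform on
the standard simplex, and $R^d$ is Gamma distributed with shape $m$ and rate $1$.
The $\sigma^m$-density of $U$ is $d^d(d!\Delta)^2/m!\leq e^m$, and the
$\sigma^2$-density of $(U_0,U_1)$ is
$\{m^2-(1+d\langle u_0,u_1\rangle)^2\}/(md)$.

{\rm(b)} One may take $\Phi=\{X_0,\dots,X_d\}\cup(\Psi\setminus B)$, where $\Psi$
is a Poisson process with intensity measure $\nu$ that is independent of $X$.

{\rm(c)} If $h(x,D,\varphi)\geq0$ is measurable and invariant under joint
translations, then
\begin{equation}
\label{e:swap}
\EE\sum_D\nu(D)\,h(0,D,\Phi\cup\{0\})=m\,\EE\,h(X_0,Z,\Phi),
\end{equation}
where $D$ runs through the Delaunay cells of $\Phi\cup\{0\}$ with vertex $0$.
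\end{res}

\begin{proof}
The Mecke formula gives (b) and shows that $X$ has $\nu^m$-density
$1\{0\in{\rm conv}(x)\}\,e^{-r^d}/m!$, where $r$ is the circumradius. Apply
(\ref{e:BP}). Given $r$ and $u$, the point $-\zeta/r$ is uniform on
${\rm conv}(u)$, and its barycentric coordinates are those of the origin in $Z$.
Integrating over $\zeta$ leaves a multiple of $r^{d^2+d-1}e^{-r^d}\Delta(u)^2$.

The $m$ components of $u\mapsto(1,\sqrt d\,u)$ are orthonormal in $L^2(\sigma)$.
The matrix with rows $(1,\sqrt d\,u_i)$ has squared determinant
$d^d(d!\Delta)^2$, which is at most $m^m$ by Hadamard's inequality. Expanding the
determinant and using orthonormality, its square has integral $m!$, and its
integral over $u_2,\dots,u_d$ is $(m-2)!$ times the Gram determinant of the first
two rows. This proves (a).

The right hand side of (\ref{e:swap}) is the expected sum of
$1\{0\in D\}h(x,D,\Phi)$ over $x\in\Phi$ and cells $D$ with vertex $x$. By the
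Mecke formula and stationarity, it equals
$\int\EE\sum_D1\{-x\in D\}h(0,D,\Phi\cup\{0\})\,\nu(dx)$, and (c) follows.
\end{proof}

\section{Mean and variance in a fixed dimension}

Since $Z\subseteq W(X_i\mid\Phi)$ for every $i$, we have $L\leq m/\nu(Z)$. We
therefore need a negative moment of $\nu(Z)$ of order greater than two.

\begin{res}
\label{l:neg}
For all $d\geq2$, $\EE\,\nu(Z)^{-9/4}\leq d^{Kd}$.
\end{res}

\begin{proof}
We have $\nu(Z)=R^d\Delta(U)/\omega_d$. Both $\omega_d$ and
$\EE R^{-9d/4}=\Gamma(m-9/4)/\Gamma(m)$ are bounded in $d$. By
Lemma~\ref{l:zero}(a), it suffices to show that
$\int(d!\Delta)^{-1/4}d\sigma^m\leq(K\beta_d)^d$.

Now $d!\Delta(u)$ is the product over $k=1,\dots,d$ of the distance from $u_k$ to
the affine hull of $u_0,\dots,u_{k-1}$. Each factor is at least the distance to a
hyperplane containing this hull. For every unit vector $\theta$ and $t_0\in\R$,
\[
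\int|\langle u,\theta\rangle-t_0|^{-1/4}\sigma(du)\leq
\beta_d\int_{-1}^1|t-t_0|^{-1/4}(1-t^2)^{-1/2}dt\leq K\beta_d
\]
by H\"older's inequality with exponents $3$ and $3/2$. Integrate over
$u_d,\dots,u_1$ in turn.
\end{proof}

The mean and variance formulae of \cite{L09} can now be freed from stationarity.

\begin{thm}
\label{t:fixed}
For both versions of the DTFE and all $d\geq2$, $\EE L=1$ and $\Var L<\infty$.
Let $\lambda:\R^d\to(0,\infty)$ be measurable and bounded away from $0$ and
$\infty$, and let $x_0$ be a Lebesgue point of $\lambda$. If
$\widehat{\lambda_n(x_0)}$ is the DTFE for a Poisson process with intensity
function $n\lambda$, then $\widehat{\lambda_n(x_0)}/(n\lambda(x_0))$ converges to
$L$ in total variation as $n\to\infty$. Its mean tends to $1$ and its variance to
$c_d$, respectively $c_d^{\rm lin}$.
\end{thm}

\begin{proof}
Taking $h=1/\nu(W(x\mid\varphi))$ in (\ref{e:swap}) gives $\EE[m/S_i]=1$. The
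$S_i$ are functions of $(R,U,\Psi-\zeta)$, which is independent of the weights.
Hence $\EE L=1$. The variance is finite by Lemma~\ref{l:neg}.

Move $x_0$ to the origin and dilate by $(n\lambda(x_0)\omega_d)^{1/d}$. The
resulting process $\Phi_n$ has a $\nu$-intensity that tends to $1$ locally in
$L^1$ and takes values in $[1/M,M]$, where $M=\sup\lambda/\inf\lambda$. For fixed
$r$, it can thus be coupled to agree with $\Phi$ on $b(0,r)$ with probability
tending to one. For large $r$, with probability close to one, the finitely many
Delaunay cells of $\Phi$ with a vertex among the $X_i$ have their closed
circumballs in $b(0,r)$. If both events occur, these are also Delaunay cells of
$\Phi_n$. They cover a neighbourhood of each $X_i$, so the two estimates
coincide. This proves convergence in total variation.

The vertices of the cell of $\Phi_n$ containing the origin have $\nu^m$-density
at most $M^m1\{0\in{\rm conv}(x)\}e^{-r(x)^d/M}/m!$, with $r(x)$ the
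circumradius. This is $M^{2m}$ times the corresponding density for intensity
measure $\nu/M$. By Lemma~\ref{l:neg} and scaling, the normalised estimators have
bounded moments of order $9/4$, so their first two moments converge.
\end{proof}

\section{Poisson processes in high dimensions}

Put $\rho=4/(3\sqrt3)\approx0.770$. For $0\leq s<1$ let
\[
p(s)=2\beta_d\,s\,(1-s^2)^{(d-3)/2}\left(1-\frac dm\,s^2\right),\qquad
q(s)=\beta_d\int_s^1(1-t^2)^{(d-3)/2}dt,
\]
and set $p(s)=q(s)=0$ for $s\geq1$. Recalling that $R^d$ is a Gamma variable of
shape $m$, define the explicit quantities
\begin{equation}
\label{e:vd}
F(z)=m\,\EE\left[R^{-d}\,p\!\left(\frac{\|z\|}{2R}\right)
-q\!\left(\frac{\|z\|}{2R}\right)\right],\qquad
v_d=\frac1{m^3}\int F^2\,d\nu.
\end{equation}

\begin{thm}
\label{t:main}
As $d\to\infty$,
\[
c_d\sim\frac1{\sqrt{24\pi d}}\left(\frac4{3\sqrt3}\right)^d,\qquad
c_d^{\rm lin}\sim2c_d.
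\]
More precisely,
\[
c_d=v_d\left(1+O(0.92^d)\right),\qquad
c_d^{\rm lin}=\frac{2(d+1)}{d+2}\,v_d\left(1+O(0.92^d)\right).
\]
For either version of the DTFE and stationary Poisson processes of arbitrary
intensities $\lambda=\lambda_d>0$, the variable
$(\widehat{\lambda(0)}-\lambda)/(\Var\,\widehat{\lambda(0)})^{1/2}$ converges in
distribution to a standard normal variable.
\end{thm}

The proof avoids the joint law of pairs of Delaunay cells. After some very rare
cells are discarded, a packing argument bounds the effect of adding points,
uniformly over all patterns. These bounds allow us to replace $L-1$ by a linear
statistic, whose variance can be computed.

From now on $d$ is large, and
\[
\delta=d^{-1/4},\qquad\ell=1+3\delta,\qquad\tau=\frac{3\sqrt3}8,\qquad
\psi(z)=\left(1-\frac{\|z\|^2}{4\ell^2}\right)_+^{(d-3)/2}.
\]
Note that $\rho^2<\tau<\rho^{3/2}$ and $\tau/\rho=27/32<0.92^2$. We write
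$x_d\lesssim y_d$ if $x_d\leq\exp(Kd^{3/4})\,y_d$ for all large $d$. This absorbs
fixed powers of $d$, $\ell^d$ and $e^{\sqrt d}$. A sequence is {\em negligible\/}
if it is $O(d^{-Ad})$ for every $A>0$. It remains so when raised to a fixed
positive power or multiplied by $d^{Kd}$.

\subsection{Truncation of the contiguous Voronoi cell}

\begin{res}
\label{l:int}
The function $a(z)=\nu(b(0,\ell)\cap b(z,\ell))$ satisfies $a\leq\ell^d\psi$.
Moreover,
\[
\int\psi^2d\nu\lesssim\rho^d,\qquad\int\psi^3d\nu\lesssim\tau^d,\qquad
\iint\psi(y)\psi(z)\psi(y-z)\,\nu(dy)\,\nu(dz)\lesssim\tau^d.
\]
\end{res}

\begin{proof}
The intersection, if non-empty, lies in the ball of radius
$(\ell^2-\|z\|^2/4)^{1/2}$ around $z/2$. For $k>0$, the maximum $\rho_k$ of
$2s(1-s^2)^{k/2}$ on $[0,1]$ is attained at $s^2=1/(k+1)$, and
\[
\int\psi^kd\nu=d\,(2\ell)^d\int_0^1s^{d-1}(1-s^2)^{k(d-3)/2}ds
\leq8d\,\ell^d\rho_k^{d-3}.
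\]
Here $\rho_2=\rho$ and $\rho_3=\tau$. The last claim follows from
(\ref{e:Young}), because $(\sqrt3/2)\rho_{3/2}^2=36/(25\sqrt5)<\tau$.
\end{proof}

\begin{defn}
A simplex is {\em round\/} if its circumradius is at most $1+\delta$ and its
centroid is within distance $\delta$ of its circumcentre. Let $G(x,\varphi)$ be
the total $\nu$-measure of the round Delaunay cells of $\varphi\cup\{x\}$ with
vertex $x$.
\end{defn}

\begin{res}
\label{l:pack}
Let $d\geq64$ and let $\varphi\cup\{x,y,z\}$ be in general position. With
$\nabla$ acting on $\varphi$, we have $0\leq G(x,\varphi)\leq2\ell^d$ and
\[
|\nabla_zG(x,\varphi)|\leq2\ell^d\psi(z-x),\qquad
|\nabla_y\nabla_zG(x,\varphi)|\leq4\,\nu\big(b(x,\ell)\cap b(y,\ell)\cap b(z,\ell)\big).
\]
\end{res}

\begin{proof}
Consider a round simplex with vertices $x_i$ and centroid $\bar x$. The mean
squared distance from a uniform point of the simplex to $\bar x$ is
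\[
\frac1{m(m+1)}\sum_i\|x_i-\bar x\|^2\leq\frac{(1+\delta)^2}{m+1}\leq\frac4d
\leq\frac{\delta^2}2.
\]
By Markov's inequality, at least half of the volume lies in $b(\bar x,\delta)$.
This ball is contained in $b(x',\ell)$ for every $x'$ in the closed circumball.
Since Delaunay cells have disjoint interiors, we obtain the following for any
pattern and any finite set $E$: the round Delaunay cells whose closed circumball
contains $E$ have total measure at most $2\nu(\bigcap_{x'\in E}b(x',\ell))$.

Taking $E=\{x\}$ bounds $G$. If the closed circumball of a simplex misses $z$,
then adding $z$ does not affect whether it is a Delaunay cell, so the simplex
cancels in $\nabla_zG$. Hence $\nabla_zG$ is the difference of two non-negative
sums, each at most $2a(z-x)$. Likewise, only simplices whose closed circumball
contains $x$, $y$ and $z$ survive in $\nabla_y\nabla_zG$. They form two sums with
a plus sign and two with a minus sign, and we take $E=\{x,y,z\}$ in each.
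\end{proof}

The next lemma shows that truncation is harmless and that the denominators of the
estimator are very rarely small.

\begin{res}
\label{l:good}
Let $H$ be the event that $Z$ is round and $S_i=G(X_i,\Phi)\geq e^{-\sqrt d}$ for
all $i$. Then $\PP(H^c)$ and $m-\EE G(0,\Phi)$ are negligible.
\end{res}

\begin{proof}
Write $S=\nu(W(0\mid\Phi\cup\{0\}))$, $G=G(0,\Phi)$ and $t=e^{-\sqrt d}$.

{\em Step 1: roundness.} Since $\EE\exp(R^d/2)=2^m$, the probability of
$R>1+\delta$ is at most $2^m\exp(-(1+\delta)^d/2)$. If $R\leq1+\delta$ and $Z$ is
not round, then $\|\sum_iU_i\|>m\delta/2$. In that case
$\sum_i\langle U_i,\theta\rangle>m\delta/4$ for some $\theta$ in a fixed
$1/2$-net of the sphere with at most $5^d$ points. We have
$\int e^{\alpha\langle u,\theta\rangle}\sigma(du)\leq e^{\alpha^2/(2d)}$ for real
$\alpha$, and the density of $U$ is at most $e^m$. By Chernoff's bound, the
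probability of this case is at most $5^de^m\exp(-md\delta^2/32)$. So
$\PP(Z\mbox{ not round})$ is negligible.

By (\ref{e:swap}), $\EE S=m$ and $\EE(S-G)=m\,\PP(Z\mbox{ not round})$. Bounding
$\PP(S\neq G)$ by the expected number of cells at $0$ that are not round, we also
get
\[
\PP(S\neq G)\leq m\,\EE\left[\nu(Z)^{-1};Z\mbox{ not round}\right].
\]
This is negligible by H\"older's inequality and Lemma~\ref{l:neg}.

{\em Step 2: the lower tail of $G$.} Put $r_0=d^{-1/10}$,
$N=\Phi\cap b(0,r_0)$ and $\Phi'=\Phi\setminus N$. For $\|z\|\geq r_0$ and large
$d$, Lemma~\ref{l:pack} gives
\[
|\nabla_zG|\leq2\exp\left(3d^{3/4}-\frac{(d-3)\,d^{-1/5}}{8\ell^2}\right)
\leq\exp(-d^{3/4}).
\]
Also $\int(\nabla_zG)^2\nu(dz)\leq0.8^d$ by Lemma~\ref{l:int}. We apply
(\ref{e:Wu}) to $\Phi'$, conditionally on $N$, and find
\begin{equation}
\label{e:cond}
\PP\left(G<\EE[G\mid N]-t\right)\leq\exp\left(-\tfrac12\exp(d^{3/4}-\sqrt d)\right).
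\end{equation}

Let $\gamma(N)=\sigma\{u:\langle u,z\rangle\leq0\mbox{ for all }z\in N\}$. A ball
$b(y,\|y\|)$ misses $N$ if $\langle y,z\rangle\leq0$ for all $z\in N$. A Delaunay
cell of $\Phi'\cup\{0\}$ with such a circumball survives the addition of $N$.
Since $\Phi'$ is isotropic and independent of $N$,
\[
\EE[G\mid N]\geq\gamma(N)\,\EE G(0,\Phi')
\geq\gamma(N)\left(\EE G-2\ell^dr_0^d\right)\geq\gamma(N)/2.
\]

We claim that $\PP(\gamma(N)<4t)$ is negligible. The probability that $N$ has at
least $k_0$ points is at most $d^{-k_0d/10}$. As $k_0$ is arbitrary, it suffices
to prove the claim given that $N$ has a fixed number $k$ of points. For $k\leq1$,
$\gamma(N)\geq1/2$. For $k\geq2$, let $u_1,\dots,u_k$ be the directions of the
points, which are independent with law $\sigma$, and put $\eta=\exp(-d^{1/4})$.

If their convex hull meets $b(0,\eta)$, then some $u_j$ is within distance
$k\eta$ of the span of the others. Given the others, the cone over the set of
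such unit vectors lies in a box with $k-1$ sides of length $2$ and $d-k+1$ sides
of length $2k\eta$. Since $\omega_d\geq2^dd^{-d/2}$, this event has probability
at most $k\,d^{d/2}(k\eta)^{d-k+1}$, which is negligible.

Otherwise, the span of the $u_j$ contains a unit vector $\theta$ with
$\langle\theta,u_j\rangle\leq-\eta$ for all $j$. A standard Gaussian vector whose
projection on the span is within $\eta$ of $\theta$ has non-positive inner
product with every $u_j$. Hence
$\gamma(N)\geq(2\pi)^{-k/2}e^{-2}\omega_k\eta^k\geq4t$ for large $d$. This proves
the claim. Together with (\ref{e:cond}), it shows that $\PP(G<t)$ is negligible.

{\em Step 3: the vertices of $Z$.} By (\ref{e:swap}),
\begin{align*}
m\,\PP\big(S_0\neq G(X_0,\Phi)\mbox{ or }G(X_0,\Phi)<t\big)
&=\EE[S;\,S\neq G\mbox{ or }G<t]\\
&\leq\EE(S-G)+2\ell^d\{\PP(S\neq G)+\PP(G<t)\}.
\end{align*}
This is negligible, and a union bound over the vertices finishes the proof.
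\end{proof}

\subsection{The mean effect of an additional point}

Let $f(z)=\EE\nabla_zG(0,\Phi)$. By Lemma~\ref{l:pack}, $|f|\leq2\ell^d\psi$.

\begin{res}
\label{l:kernel}
{\rm(a)} Given $R=r$, the event $X_0+z\in B$ has probability $q(\|z\|/(2r))$, and
$X_1-X_0$ has $\nu$-density $d^{-1}r^{-d}p(\|z\|/(2r))$.

{\rm(b)} Both $\PP(X_0+z\in B,\,R\leq\ell)$ and the $\nu$-density of
$\PP(X_1-X_0\in\cdot\,,\,R\leq\ell)$ are at most $\beta_d\psi(z)$.

{\rm(c)} The integral $\int(f-F)^2d\nu$ is negligible.
\end{res}

\begin{proof}
The event in (a) is $\langle U_0,-z/\|z\|\rangle>\|z\|/(2r)$, and $U_0$ has law
$\sigma$. Next, put $s=\|X_1-X_0\|/(2r)$, so that
$\langle U_0,U_1\rangle=1-2s^2$. The pair density of Lemma~\ref{l:zero}(a)
becomes $4s^2(1-s^2d/m)$. Hence $s$ has density
\[
\beta_d\{4s^2(1-s^2)\}^{(d-3)/2}\cdot4s\cdot4s^2(1-s^2d/m)=2^ds^{d-1}p(s).
\]
The vector $X_1-X_0$ is isotropic, and the radial part of $\nu$ is
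$d\,(2r)^ds^{d-1}\,ds$. This proves (a). Part (b) follows because
$\EE R^{-d}=1/d$ and both $q(s)$ and $p(s)/2$ are at most
$\beta_d(1-s^2)_+^{(d-3)/2}$.

Adding $z$ destroys the cells whose circumball contains $z$ and creates cells
with vertex $z$. By (\ref{e:swap}), the expected loss to $G(0,\Phi)$ is
$m\,\PP(X_0+z\in B,\,Z\mbox{ round})$. By the Mecke formula and (\ref{e:swap}),
the expected gain, integrated with respect to $\nu$ over $z$ in a Borel set $E$,
is $md\,\PP(X_1-X_0\in E,\,Z\mbox{ round})$. If the roundness condition is
dropped, gain minus loss equals $F$, by (a). Therefore
\[
\int|f-F|\,d\nu\leq m\,\EE\left[d+R^d;\,Z\mbox{ not round}\right],
\]
which is negligible by the Cauchy--Schwarz inequality. As
$\sup(|f|+|F|)\lesssim1$, (c) follows.
\end{proof}

\begin{res}
\label{l:laplace}
As $d\to\infty$, $v_d\sim\rho^d/\sqrt{24\pi d}$.
\end{res}

\begin{proof}
The function $\chi(s)=2s(1-s^2)_+/\rho$ has maximum $1$ at $s_*=3^{-1/2}$. We
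have $\log\chi(s_*e^t)=-3t^2/2+O(t^3)$ near $t=0$, and
$\log\chi(s_*e^t)\leq-\min(t^2,|t|)/K$ for all $t$. For $y\in\R$ put
\[
s=s_*e^{y/\sqrt d},\quad\kappa=\frac{\beta_d\,\rho^{d/2}}d,\quad
P_d(y)=\frac{(2s)^{d/2}p(s)}{\kappa d},\quad
Q_d(y)=\frac{(2s)^{d/2}q(s)}\kappa.
\]
Integration by parts gives $q(s)\leq\beta_d(1-s^2)^{(d-1)/2}/((d-1)s)$ for
$0<s<1$, with asymptotic equality uniformly near $s_*$. So $P_d$ and $Q_d$ are at
most $K\chi(s)^{(d-3)/2}\leq K\exp(-\min(y^2,|y|)/K)$. With
$g(y)=e^{-3y^2/4}$, dominated convergence yields, in $L^2(\R)$,
\begin{equation}
\label{e:PQ}
P_d\to\frac{2s_*}{\sqrt{1-s_*^2}}\,g=\sqrt2\,g,\qquad
Q_d\to\frac1{s_*\sqrt{1-s_*^2}}\,g=\frac3{\sqrt2}\,g.
\end{equation}

Set $T=R^d/d$ and $y_T=d^{-1/2}\log T$. In (\ref{e:vd}), substitute
$\|z\|=2d^{1/d}s$. The radial part of $\nu$ becomes $d^{3/2}(2s)^d\,dy$, and
$\|z\|/(2R)=sT^{-1/d}$. Thus
\[
v_d=\frac{d^{3/2}\kappa^2}m\left\|\EE\left[T^{-1/2}P_d(\cdot-y_T)
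-T^{1/2}Q_d(\cdot-y_T)\right]\right\|_2^2.
\]
Now $T\to1$ in probability, and $T^{\pm1/2}$ are uniformly integrable because
$\EE T=m/d$ and $\EE T^{-1}=1$. By (\ref{e:PQ}) and continuity of translation,
the expectation converges in $L^2(\R)$ to $-g/\sqrt2$. Hence
\begin{equation}
\label{e:vsim}
v_d\sim\tfrac12\sqrt d\,\kappa^2\,\|g\|_2^2.
\end{equation}
Finally, $\kappa^2\sim\rho^d/(2\pi d)$ and $\|g\|_2^2=\sqrt{2\pi/3}$.
\end{proof}

\subsection{Variance and limit law of the DTFE}

Represent $\Phi$ as in Lemma~\ref{l:zero}(b). With compensated sums taken over
$\Psi$, define
\[
I_i=I(f(\cdot-X_i)),\qquad Y=-\frac1m\sum_{i=0}^dw_iI_i.
\]

\begin{res}
\label{l:linear}
For both versions of the DTFE, $\EE(L-1-Y)^2\lesssim\tau^d$.
\end{res}

\begin{proof}
Put $\xi_i=G(X_i,\Phi)-m$ and $\varepsilon_i=\xi_i-I_i$. We first show that
$\EE\varepsilon_i^2\lesssim\tau^d$. By exchangeability take $i=0$. With
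$\bar G=\EE G(0,\Phi)$,
\[
\varepsilon_0=[G(X_0,\Phi)-G(X_0,\Psi)]+[G(X_0,\Psi)-\bar G-I_0]+[\bar G-m].
\]
The third bracket is negligible by Lemma~\ref{l:good}. For the second, condition
on $X$ and use (\ref{e:chaos}) and Lemma~\ref{l:pack}. By Fubini's theorem and
Lemma~\ref{l:int}, its second moment is at most
\begin{align*}
&8\iint\nu\big(b(0,\ell)\cap b(y,\ell)\cap b(z,\ell)\big)^2\,\nu(dy)\,\nu(dz)\\
&\qquad=8\iint_{b(0,\ell)^2}a(x-x')^2\,\nu(dx)\,\nu(dx')
=8\int a^3d\nu\lesssim\tau^d.
\end{align*}

The first bracket is bounded by $2\ell^d$ in absolute value, so the event
$R>\ell$ contributes a negligible amount. To pass from $\Psi\cup\{X_0\}$ to
$\Phi$, delete the points of $\Psi\cap B$ and add $X_1,\dots,X_d$, one at a time.
By Lemma~\ref{l:pack}, the absolute value of the bracket is at most
\[
2\ell^d\Big(\sum_{z\in\Psi\cap B}\psi(z-X_0)+\sum_{j=1}^d\psi(X_j-X_0)\Big).
\]
Given $X$, the first sum has second moment at most
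$(1+R^d)\int_B\psi(z-X_0)^2\nu(dz)$. The square of the second sum is at most
$d\sum_j\psi(X_j-X_0)^2$. By Lemma~\ref{l:kernel}(b), both have expectation
$\lesssim\int\psi^3d\nu\lesssim\tau^d$ on $\{R\leq\ell\}$. Thus
$\EE\varepsilon_i^2\lesssim\tau^d$.

Since $|\xi_i|\leq2\max(|I_i|,|\varepsilon_i|)$, we have
$\xi_i^4\leq16I_i^4+4\xi_i^2\varepsilon_i^2$. Moreover $|\xi_i|\lesssim1$ and
$\EE I_i^4=3(\int f^2d\nu)^2+\int f^4d\nu\lesssim\rho^{2d}+\tau^d$. Therefore
\begin{equation}
\label{e:fourth}
\EE\xi_i^4\lesssim\tau^d.
\end{equation}
On the event $H$ of Lemma~\ref{l:good}, $S_i=m+\xi_i\geq e^{-\sqrt d}$, so
\[
|L-1-Y|=\left|\sum_iw_i\left(\frac{\xi_i^2}{mS_i}-\frac{\varepsilon_i}m\right)\right|
\leq\sum_i\left(e^{\sqrt d}\xi_i^2+|\varepsilon_i|\right).
\]
The right hand side has second moment $\lesssim\tau^d$. Finally,
$\EE|L-1-Y|^{9/4}\leq d^{Kd}$ by Lemma~\ref{l:neg} and the bound on $\EE I_i^4$.
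By H\"older's inequality, the contribution of $H^c$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The weights are functions of $X$. Given $X$, we therefore have $Y=I(h)$ for the
fixed function $h=-m^{-1}\sum_iw_if(\cdot-X_i)$, and
$\EE[Y^2\mid X]=\int h^2d\nu$. Expand the square and put $\Theta=m\sum_iw_i^2$.
The diagonal terms add up to $\Theta m^{-3}\int f^2d\nu$. The sum of the other
terms has expected absolute value at most
\[
\EE\int|f(z-X_0)f(z-X_1)|\,\nu(dz)\lesssim
\iint\psi(y)\psi(z)\psi(y-z)\,\nu(dy)\,\nu(dz)+\PP(R>\ell)\lesssim\tau^d,
\]
by Lemmas~\ref{l:kernel}(b), \ref{l:int} and~\ref{l:good}. In view of
Lemma~\ref{l:kernel}(c),
\begin{equation}
\label{e:condvar}
\EE\left|\int h^2d\nu-\Theta v_d\right|\lesssim\tau^d.
\end{equation}

For the averaged version, $\Theta=1$. For the linear version, the weights are
distributed as independent standard exponential variables divided by their sum.
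Hence $\EE\Theta=2m/(m+1)$, and $\Theta\to2$ in probability by the law of large
numbers.

Let $\varsigma^2=\Var L=\EE(L-1)^2$. Lemma~\ref{l:linear}, (\ref{e:condvar}) and
the triangle inequality give
\[
\left|\varsigma-(v_d\,\EE\Theta)^{1/2}\right|\lesssim\tau^{d/2}.
\]
By Lemma~\ref{l:laplace}, the relative error is $\lesssim(27/32)^{d/2}$, hence
$O(0.92^d)$. All the assertions on variances follow.

For real $t$, the conditional characteristic function
$\EE[e^{{\rm i}tY/\varsigma}\mid X]$ is the exponential of
$\int(e^{{\rm i}th/\varsigma}-1-{\rm i}th/\varsigma)\,d\nu$. This integral
differs from $-t^2\int h^2d\nu/(2\varsigma^2)$ by at most $|t|^3$ times
\[
\varsigma^{-3}\int|h|^3d\nu\leq\varsigma^{-3}\int|f|^3d\nu
\lesssim(\tau/\rho^{3/2})^d,
\]
and so the difference tends to zero. By (\ref{e:condvar}),
$\varsigma^{-2}\int h^2d\nu\to1$ in probability. Bounded convergence shows that
$Y/\varsigma$ is asymptotically standard normal. By Lemma~\ref{l:linear}, so is
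$(L-1)/\varsigma$.
\end{proof}

\section{Comparison to classic estimators}

The kernel estimator of Berman and Diggle \cite{BD} with bandwidth $h$ has
variance $\lambda/(\omega_dh^d)$. As noted in \cite{L09}, it improves on the
averaged DTFE once the expected count $\lambda\omega_dh^d$ is larger than
$1/c_d$. By Theorem~\ref{t:main}, this threshold, which is about $1.4$ on the
line, grows like $\sqrt{24\pi d}\,(3\sqrt3/4)^d$.

The Voronoi estimator \cite{Ord} is the reciprocal volume of the Voronoi cell
that contains the location of interest. Put $V=\nu(C(0\mid\Phi\cup\{0\}))$, so
that $\EE V=1$. For a stationary Poisson process, the estimator is unbiased with
variance $c_d^{\rm Vor}\lambda^2$, where
$c_d^{\rm Vor}=\EE[1/V]-1=\EE[(V-1)^2/V]$; see \cite[Sect.~3.1]{Mor}.

\begin{thm}
\label{t:Vor}
As $d\to\infty$, $c_d/c_d^{\rm Vor}\to4/(9\pi)\approx0.14$ and
$c_d^{\rm lin}/c_d^{\rm Vor}\to8/(9\pi)$.
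\end{thm}

\begin{proof}
Truncate $V$ to
\[
G'=\int_{b(0,\ell)}1\{b(x,\|x\|)\cap\Phi=\emptyset\}\,\nu(dx),\qquad
\EE G'=1-\exp(-\ell^d).
\]
Adding $z$ changes the integrand only if $x\in b(z,\ell)$. So $G'$ obeys the
bounds of Lemma~\ref{l:pack} for $G(0,\cdot)$. Step~2 in the proof of
Lemma~\ref{l:good} then applies with the balls $b(x,\|x\|)$ in the role of
circumballs, and shows that $\PP(G'<e^{-\sqrt d})$ is negligible.

The Voronoi cell is the convex hull of the circumcentres of the Delaunay cells
with vertex $0$, so $V=G'$ when all these cells are round. By Step~1 of the same
proof, the complement of $H'=\{V=G'\geq e^{-\sqrt d}\}$ has negligible
probability.

If $r_2$ is the distance from $0$ to the second nearest point of $\Phi$, the
Voronoi cell contains half of $b(0,r_2/2)$. Since $r_2^d$ is a Gamma variable of
shape $2$, $\EE V^{-3/2}\leq K^d$. Using
$(V-1)^2/V\leq(V-G')+\ell^d+1/V$ and H\"older's inequality, the complement of
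$H'$ makes a negligible contribution to $c_d^{\rm Vor}$.

Let $\xi=G'-1$ and $f'(z)=\EE\nabla_zG'$. As for the second and third brackets in
the proof of Lemma~\ref{l:linear}, $\EE(\xi-I(f'))^2\lesssim\tau^d$. Hence
$\EE\xi^2\lesssim\rho^d$, and $\EE\xi^4\lesssim\tau^d$ as in (\ref{e:fourth}). On
$H'$ we have $(V-1)^2/V=\xi^2-\xi^3/V$. The Cauchy--Schwarz inequality now gives
\[
\left|c_d^{\rm Vor}-\int(f')^2d\nu\right|\lesssim(\rho\tau)^{d/2}.
\]

In polar coordinates, $f'(z)=-\EE[q(\|z\|/(2T^{1/d}));\,T<\ell^d]$, where $T$ is
now standard exponential. Substitute $\|z\|=2s$ and use the notation in the proof
of Lemma~\ref{l:laplace}. Since $y_T\to0$, (\ref{e:PQ}) yields
\[
\int(f')^2d\nu=\sqrt d\,\kappa^2
\left\|\EE\left[T^{1/2}Q_d(\cdot-y_T);\,T<\ell^d\right]\right\|_2^2
\sim\frac92\,\Gamma(3/2)^2\sqrt d\,\kappa^2\|g\|_2^2.
\]
By (\ref{e:vsim}), this is asymptotic to $(9\pi/4)v_d$. An application of
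Theorem~\ref{t:main} concludes the proof.
\end{proof}

\section{Discussion}

The constant $c_d$ of \cite{L09} decays exponentially, and it agrees with the
explicit integral (\ref{e:vd}) up to an exponentially small relative error. Its
order is the one found in \cite{AS} for the variance of the Voronoi cell volume.
The gain over the Voronoi estimator is a constant factor: about $7$ for
averaging, and half of that for linear interpolation. By Theorem~\ref{t:fixed},
$c_d$ and $c_d^{\rm lin}$ also describe inhomogeneous Poisson processes when the
intensity is sent to infinity in a fixed dimension.

The error bounds behind Theorems~\ref{t:main} and~\ref{t:Vor} are informative
only for very large $d$. They do not give numerical values for $c_2$ or $c_3$,
and closed forms for these two constants remain unknown to us. Edge effects in
bounded windows have not been treated.

\end{document}
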